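# The Price of Aversion: Timing Recommendations under Attraction, Aversion, and Social Influence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user who tires of what she is shown is as predictable as one who grows fond of it. We ask how much aversion costs in the interest evolution model of Lu, Ioannidis, Bhagat and Lakshmanan once recommendations may vary over time. The *price of aversion* is the factor by which optimal welfare would change if every aversive user became equally strongly attracted. For stationary strategies it can be infinite.

For time-varying schedules, geometric memory of mean length $\tau$, and social probability $\beta\in(0,1)$, we show that the worst-case price with $n$ users is $\Theta(\tau+\log_{1/\beta}n)$ for all large $n$. The lower bound holds even if the recommender observes all past user profiles. Under the same memory, we approximate the optimal schedule in profile dimension $d$ within a factor $O(1+\log(\tau+\log_{1/\beta}n)/d)$. The dependence on $\tau$ is optimal under the Unique Games Conjecture. We also identify cases in which timing is useless.

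**Keywords:** Recommender Systems; Interest Evolution; Aversion; Scheduling

## 1. INTRODUCTION

Recommendations change the people who receive them. Lu et al. [10] model this through attraction to past suggestions, aversion to them, and imitation of friends. Their recommender is *stationary*: each user's items are drawn independently from one fixed distribution.

This restriction treats attraction and aversion very differently. Take an isolated user with no inherent interests who remembers only her last item. If she is attracted, repeating an item satisfies her. If she is aversive, no stationary strategy gives her positive utility. Yet alternating between two opposite items gives her exactly the utility of her attracted counterpart.

Can timing always turn aversion into attraction? In a network, a suggestion reaches other users along paths of many lengths, and a rhythm that suits one path spoils another. We determine how much is lost in the worst case. Our contributions follow. Memory is geometric with mean $\tau$ unless stated otherwise.

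- We bound the price of aversion by $8\mu$, where $\mu\le\tau+\log_{1/\beta}(en)$ is the mean age of the influence acting on users. For every $\tau$ and $\beta$, and all large $n$, we construct networks that match this bound up to an absolute constant (Section 4).
- We show that one semi-definite program (SDP) of order $3n+d$ yields a schedule whose expected welfare is within a factor $1+O(\sqrt{\log(2\mu)/d}+\log(2\mu)/d)$ of the best. For fixed $\tau$ and $\beta$, this is $O(\log\log n)$. Under the Unique Games Conjecture, a factor of order $(\log\tau)/d$ is unavoidable (Section 5).
- We show that if nobody is aversive, no schedule beats the SDP bound of [10]. We compute the exact worst-case price for uniform aversion without inherent interests, when $d\ge2$. If users weigh all past items equally, we show that stationary strategies are optimal whenever influence is reciprocal (Section 6).

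## 2. RELATED WORK

The model is due to Lu et al. [10]. Their algorithm competes with stationary strategies only, and its general guarantee is relative to the range of the objective. Ours is multiplicative and competes with all schedules. Maniu et al. [11] study online learning in a related influence model.

It is well known that bored users call for varied recommendations. Das Sarma et al. [6] derive fashion cycles from boredom and social influence. Warlop et al. [20], Leqi et al. [9] and Clerici et al. [5] plan and learn under satiation. Mariano and Frasca [12] design unconstrained linear-quadratic controllers for recommendation on networks. To our knowledge, the comparison between an aversive network and its attracted counterpart has not been studied.

Our dynamics are a linear system with bilinear reward. Choi et al. [4] cast finite-horizon planning for such systems as quadratic optimization over a hypercube, and apply an SDP relaxation. Such quadratic problems admit logarithmic approximations [3, 13, 15], and the logarithm can be that of the chromatic number of the interaction graph [1]. Our rounding is the Gaussian truncation of Charikar and Wirth [3]. Our contribution is to control its error by the price of aversion, and to show that the hardness of Khot and O'Donnell [8] survives the restrictions of the model.

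We also borrow from control theory. Exact relaxations of shift-invariant quadratic problems go back to Megretski and Treil [14]. Obtaining an isometry from two equal Gram matrices is a standard device [17]. Theorem 5 adapts the principle that positive systems have their largest gain at frequency zero [18, 19]. Theorem 7 parallels the rotating phases of non-reciprocal physical systems [7].

## 3. PROBLEM FORMULATION

We write $\mathrm i$ for the imaginary unit, $\mathbf 1$ for the all-ones vector, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. Absolute values of vectors are taken entrywise.

### 3.1 Interest Evolution

We recall the model of [10]. At time $t$, user $i\in[n]$ has a profile $\mathbf u_i(t)\in\mathbb R^d$, receives a unit vector $\mathbf v_i(t)$, and gains $\langle\mathbf u_i(t),\mathbf v_i(t)\rangle$.

With probability $\beta\in(0,1)$, she copies the previous profile of a user drawn from row $i$ of a stochastic matrix $P$. Otherwise she samples an inherent profile, adopts $\mathbf g_i(t)$, or adopts $-\mathbf g_i(t)$, with probabilities $\alpha_i,\gamma_i,\delta_i$. Here $\mathbf g_i(t)$ is a weighted average of her past items. All these choices are independent.

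Put $s_i=(1-\beta)(\gamma_i-\delta_i)$ and $D=\operatorname{diag}(s_i)$, and assume $D\ne0$. User $i$ is *aversive* if $s_i<0$. Let $K=(I-\beta P)^{-1}$ and $Q=KD$. Let $U^0$ have as its $i$-th row the mean inherent profile of user $i$ times $(1-\beta)\alpha_i$, and put $C=KU^0$, with rows $\mathbf c_i$. Stacking users as rows, the expected profiles given the items satisfy

$$U(t)=U^0+\beta PU(t-1)+Dg(t).\tag{1}$$

Except in Theorem 7, memory is *geometric*: the item shown $k\ge1$ steps ago has weight $w_k=(1-\rho)\rho^{k-1}$, where $\rho=1-1/\tau$ and $\tau\ge1$. Initial profiles and the renormalization of weights at finite times do not affect long-run averages, so we start from zero and ignore the renormalization. Writing $z$ for a delay of one step, define

$$W(z)=\frac{(1-\rho)z}{1-\rho z},\qquad H(z)=\sum_{k\ge1}H_kz^k=W(z)(I-\beta zP)^{-1}D.$$

Up to a vanishing transient, $U(t)=C+\sum_kH_kV(t-k)$.

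For $z=e^{\mathrm i\omega}$ and $\kappa=1-\cos\omega$, the identity $1/W=1+\tau(\bar z-1)$ gives

$$|W|^{-2}=1+2\tau(\tau-1)\kappa,\qquad \operatorname{Re}W=(1-\tau\kappa)|W|^2\ge-\frac1{2\tau-1}\ge-\frac1\tau.\tag{2}$$

### 3.2 Recommendation Objective

A *schedule* is a possibly random sequence $V(0),V(1),\dots$ that is independent of the users' random choices. Its welfare is

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\langle V(t),U(t)\rangle,$$

and $\mathrm{OPT}$ is the supremum over schedules.

We keep the large-catalog assumption of [10], so every unit vector is available. The objective only multiplies items shown at different times. Hence any point of the unit ball can be implemented by an independent lottery with that mean, and we allow $\|\mathbf v_i(t)\|\le1$. The stationary strategies are then the constant schedules, with welfare $G(V)=\langle V,C+QV\rangle$.

Let $\mathrm{OPT}^+$ be the optimum after swapping $\gamma_i$ and $\delta_i$ for every aversive user. The **price of aversion** is $\mathrm{OPT}^+/\mathrm{OPT}$.

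Lu et al. assume that $P$ is ergodic. Our upper bounds on the price do not need this. Our examples can be made ergodic by mixing $P$ with the uniform matrix at weight $\epsilon$, which changes all welfares by $O(n\epsilon/(1-\beta))$.

### 3.3 Frequency Representation

Let $F(z)=\sum_{k\ge1}F_kz^k$ have real, absolutely summable matrix coefficients. Write $\mathrm{Val}(F)$ for the optimal welfare when $H$ is replaced by $F$ and $C=0$. Take a sequence $X(t)$ that vanishes for $t<0$, and put $\hat X(z)=\sum_{t<T}X(t)z^t$. Parseval's identity gives

$$\sum_{t<T}\Big\langle X(t),\sum_kF_kX(t-k)\Big\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\operatorname{tr}\big(\hat X^*F\hat X\big)\,d\omega.\tag{3}$$

In particular, if $\operatorname{Re}\mathbf x^*F(z)\mathbf x\le\lambda\|\mathbf x\|^2$ for all complex $\mathbf x$ and all $|z|=1$, then the left side is at most $\lambda\sum_{t<T}\|X(t)\|^2$.

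## 4. THE PRICE OF AVERSION

### 4.1 Upper Bound

Let $m_k=\sum_{i,j}|H_k(i,j)|$ be the total influence exerted at lag $k$. Define the total influence and its *mean age* by

$$M=\sum_km_k=\mathbf 1^TK|\mathbf s|,\qquad \mu=\frac1M\sum_kk\,m_k.$$

Also put $\mathbf a=K|\mathbf s|$ and $\chi=n\max_ia_i/\sum_ia_i\in[1,n]$.

**THEOREM 1.** *Every instance satisfies*

$$\mathrm{OPT}\ge\frac{M}{4\mu-2},\qquad \frac{\mathrm{OPT}^+}{\mathrm{OPT}}\le8\mu-3,\qquad \mu\le\tau+\log_{1/\beta}(e\chi).$$

PROOF. Fix a lag $k$ and a unit vector $\mathbf e$, and cut time into blocks of length $k$. For each $t$ in an odd-numbered block, draw an independent uniform sign $\xi_t$. Show $\xi_t\operatorname{sgn}(s_j)\mathbf e$ to each user $j$ at time $t$, and show $\xi_t\mathbf e$ to everybody at time $t+k$.

All items have mean zero. Items at distinct times are uncorrelated, except at the pairs $(t,t+k)$ just described. Column $j$ of $H_k$ has the sign of $s_j$, so each such pair contributes $m_k$. The welfare is therefore $m_k/2$.

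Let $p=\max_km_k/M$. The density equal to $m_k/M$ on $[k-1,k)$ is bounded by $p$, so its mean $\mu-\frac12$ is at least $1/(2p)$. Thus $p\ge1/(2\mu-1)$, which proves the first inequality.

Put $c=\sum_i\|\mathbf c_i\|$. Always showing user $i$ the direction of $\mathbf c_i$ gives

$$\mathrm{OPT}\ge c-M.\tag{4}$$

The swap changes neither $c$ nor $M$. Hence $\mathrm{OPT}^+\le c+M\le\mathrm{OPT}+2M$, and the second inequality follows.

Finally, the distribution $(m_k/M)$ is the convolution of $(w_k)$ with the law of a hop count $h$, where $\Pr[h=j]=\beta^j\mathbf 1^TP^j|\mathbf s|/M$. We have

$$\Pr[h\ge j]=\beta^j\,\mathbf 1^TP^j\mathbf a/M\le\chi\beta^j.$$

Therefore $\mathbb Eh\le\int_0^\infty\min(1,\chi\beta^x)\,dx=\log_{1/\beta}(e\chi)$. ∎

Since $a_i\le1$, we also have $\chi\le n/\sum_i|s_i|$. For fixed $\tau$ and $\beta$, the price can thus grow with $n$ only if the average user reacts weakly to her own recommendations.

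### 4.2 Networks with Prescribed Delays

Both of our negative results use the following construction.

**LEMMA 1.** *Let $B(z)=\sum_{k=1}^NB_kz^k$ have nonnegative, strictly lower triangular $m\times m$ coefficients. Let $S$ be diagonal with entries $S_a\in(0,1]$. Let $r$, $\nu$ and $n_1,\dots,n_m\ge\nu$ be positive integers such that*

$$\sum_{b,k}\beta^{-k}B_k(a,b)\,n_b/n_a\le1\quad\text{for all }a.$$

*Put $F=-W(I-B)^{-1}S$. There is an instance with at most $\sum_an_a+mNr+1$ users, zero inherent profiles and all $\gamma_i=0$, for which*

$$0\le\mathrm{OPT}-(1-\beta)\nu\,\mathrm{Val}(F)\le(1-\beta)\nu\operatorname{tr}(S)/\tau+mNr.$$

PROOF. Create a *class* of $n_a$ users with $\delta_i=S_a\nu/n_a$, and call it group $(a,0)$. For $1\le k<N$, add a group $(a,k)$ of $r$ *relays* with $\delta_i=0$. A relay in group $(a,k)$ copies a uniform member of group $(a,k-1)$. Add one *sink* with $\delta_i=0$ who copies herself, so that her profile is zero.

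When a member of class $a$ behaves socially, she copies a uniform member of group $(b,k-1)$ with probability $\beta^{-k}B_k(a,b)n_b/n_a$. With the remaining probability she copies the sink.

Let $\mathbf y_a$ be the sum of the expected profiles in class $a$, and $\mathbf x_a$ the average item shown to it. Group $(b,k)$ has mean profile $(\beta z)^k\mathbf y_b/n_b$. Hence $Y=BY-(1-\beta)\nu SWX$, that is, $Y=(1-\beta)\nu FX$.

A member $i$ of class $a$ has expected profile $\mathbf y_a/n_a+s_iW(\mathbf v_i-\mathbf x_a)$. The class therefore earns

$$\langle\mathbf x_a,\mathbf y_a\rangle+\sum_{i\in a}s_i\big\langle\mathbf v_i-\mathbf x_a,\;W(\mathbf v_i-\mathbf x_a)\big\rangle.$$

By (2), (3) and $\sum_{i\in a}\|\mathbf v_i-\mathbf x_a\|^2\le n_a$, the second term averages at most $(1-\beta)\nu S_a/\tau$ over any horizon. Each relay earns at most 1. This proves the upper bound. For the lower bound, show $\mathbf x_a$ to all of class $a$ and zero to everybody else. ∎

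### 4.3 Lower Bound

We arrange users in layers whose sizes grow just fast enough to offset the decay of influence. A constant signal then passes through all layers without loss, so attracted users benefit from every earlier layer. Random delays between layers damp the oscillations that aversive users would need.

Call a recommender *observant* if its items at time $t$ may depend on all realized profiles and items before time $t$.

**THEOREM 2.** *There is an absolute constant $c_0>0$ with the following property. For every $\beta\in(0,1)$, $n\ge n_0(\beta)$, $\tau\ge1$ and $d\ge1$, some instance with $n$ users has*

$$\mathrm{OPT}^+\ge c_0\,(\tau+\log_{1/\beta}n)\,\mathrm{OPT}.$$

*This remains true if $\mathrm{OPT}$ is replaced by the optimal welfare of an observant recommender.*

PROOF. Put $L=\log_{1/\beta}n$. All inherent profiles will be zero.

Suppose first that $L<120\tau$. Let one user have $\delta_i=1$, let the others have $\alpha_i=1$, and let everybody copy a sink. Then $\mathrm{OPT}^+=1-\beta$. By (2) and (3), every item sequence earns at most $(1-\beta)/\tau$ per step, however it is chosen. The price is at least $\tau$, which suffices.

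Now let $L\ge120\tau$. Set

$$N=2\lceil2\tau\rceil\le6\tau,\qquad m=\Big\lfloor\frac L{20N}\Big\rfloor\ge\frac L{240\tau},\qquad q(z)=\frac1N\sum_{k=1}^Nz^k.$$

Apply Lemma 1 with $S=I$ and $B=q\Sigma$, where $\Sigma$ is the $m\times m$ lower shift matrix. Take $r=\lceil\sqrt n\,\rceil$, $n_1=\nu=\lceil n^{0.9}\rceil$ and $n_{a+1}=\lceil\beta^{-N}n_a\rceil$. Then $n_a\le n^{0.05}(\nu+m)$, so at most $n$ users are needed once $n\ge n_0(\beta)$. Pad with users who have $\alpha_i=1$ and copy the sink.

*Attraction.* After the swap, show everybody the same item forever. Since $q(1)=1$, class $a$ earns $(1-\beta)\nu a$. Hence

$$\mathrm{OPT}^+\ge(1-\beta)\nu m^2/2.\tag{5}$$

*Aversion.* Fix $z=e^{\mathrm i\omega}\ne1$. As $N$ is even, $|q|\le|1+z^{N/2}|/2=|\cos(N\omega/4)|$. As $N\ge4\tau$,

$$2\tau^2\kappa|q|^2=\frac{4\tau^2}{N^2}\sin^2\frac{N\omega}2\le\sin^2\frac{N\omega}4.$$

Together these give $|q|\le\vartheta:=(1+2\tau^2\kappa)^{-1/2}$. By (2), $\vartheta\le|W|$.

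For complex $\mathbf x$, let $\mathbf y=(I-q\Sigma)^{-1}\mathbf x$. Then $\|\mathbf y-\mathbf x\|\le\vartheta\|\mathbf y\|$. Completing the square gives

$$\Big\|\mathbf y-\frac{\mathbf x}{1-\vartheta^2}\Big\|\le\frac{\vartheta\|\mathbf x\|}{1-\vartheta^2}.$$

For $\|\mathbf x\|=1$, it follows that

$$-\operatorname{Re}(W\mathbf x^*\mathbf y)\le\frac{\vartheta|W|-\operatorname{Re}W}{1-\vartheta^2}\le\frac{\tau\kappa|W|^2}{2\tau^2\kappa\vartheta^2}=\frac1{2\tau}\cdot\frac{1+2\tau^2\kappa}{1+2\tau(\tau-1)\kappa}\le\frac5{2\tau}.$$

The last fraction is largest at $\kappa=2$, where it equals $(1+4\tau^2)/(2\tau-1)^2\le5$. The bound extends to $z=1$ by continuity. By (3) and the proof of Lemma 1, under (1) every item sequence earns at most

$$\tfrac72(1-\beta)\nu m/\tau+Lr\tag{6}$$

per step, over every horizon.

*Observation.* For an observant recommender, let $\tilde U(t)$ solve (1) with the items actually shown. For each group, let $\mathbf e(t)$ be its realized mean profile minus the corresponding mean of $\tilde U(t)$.

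Given the past, profiles are independent and have norm at most 1. Every group has at least $r$ members, and the sink has no error. Thus $\mathbf e(t)$ is $\beta$ times a convex combination of errors at time $t-1$, plus noise of expected norm at most $r^{-1/2}$. By induction, $\mathbb E\|\mathbf e(t)\|\le r^{-1/2}/(1-\beta)$.

Users copy uniform members of groups, so the same bound holds for the expected distance between $\mathbb E[\mathbf u_i(t)\mid\text{past}]$ and $\tilde{\mathbf u}_i(t)$. Observation therefore adds at most $n^{3/4}/(1-\beta)$ to (6).

Since $\nu m/\tau\ge n^{0.9}/L$, the total is at most $4(1-\beta)\nu m/\tau$ for $n\ge n_0(\beta)$. By (5), the ratio is at least $m\tau/8\ge L/1920$. ∎

## 5. OPTIMAL SCHEDULES

Theorem 1 shows that the optimum is never much smaller than the total influence. We now use this to compute schedules that compete with the optimum itself. We disregard the numerical precision of SDP solvers.

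### 5.1 SDP Relaxation

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d\subset\mathbb R^{d+3n}$. The variables are vectors $\mathbf p_i,\mathbf g_i,\mathbf v_i\in\mathbb R^{d+3n}$, where $\mathbf p_i$ stands for $\mathbf u_i-\mathbf c_i$. Their successors under (1) are

$$\mathbf g_i'=\rho\mathbf g_i+(1-\rho)\mathbf v_i,\qquad \mathbf p_i'=\beta\sum_jP_{ij}\mathbf p_j+s_i\mathbf g_i'.$$

Consider the following SDP in the Gram matrix of $(\mathbf e,\mathbf p,\mathbf g,\mathbf v)$.

SCHEDULE RELAXATION
$$\begin{aligned}\text{Max.: }&\textstyle\sum_i\langle\mathbf c_i+\mathbf p_i,\mathbf v_i\rangle\\ \text{subj. to: }&\|\mathbf v_i\|^2\le1\text{ for all }i,\\&\operatorname{Gram}(\mathbf e,\mathbf p',\mathbf g')=\operatorname{Gram}(\mathbf e,\mathbf p,\mathbf g).\end{aligned}\tag{7}$$

The constraints force $\|\mathbf g_i\|,\|\mathbf p_i\|\le1$, so the maximum is attained. Denote it by $\mathrm{SDP}$. Equality of the Gram matrices yields an orthogonal map $R$ that fixes $\mathbb R^d$ and satisfies $R\mathbf p_i=\mathbf p_i'$ and $R\mathbf g_i=\mathbf g_i'$.

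> **Algorithm 1: Rotate and Project**
> 1. Solve (7) and compute $R$.
> 2. Write $\mathbf v_i=\bar{\mathbf v}_i+\mathbf v_i^\perp$, with $\bar{\mathbf v}_i\in\mathbb R^d$ and $\mathbf v_i^\perp\perp\mathbb R^d$.
> 3. Draw a $d\times(d+3n)$ matrix $Z$ with independent $\mathcal N(0,1/d)$ entries.
> 4. Set $\eta=\sqrt{8\ln(20\mu)/d}$ and $\theta=1/(1+\eta)$.
> 5. At time $t$, show user $i$ the point of the unit ball nearest to $\theta(\bar{\mathbf v}_i+ZR^t\mathbf v_i^\perp)$.

**THEOREM 3.** *We have $\mathrm{OPT}\le\mathrm{SDP}$. If $d\ge\operatorname{rank}(C)+3n$, equality holds, and some optimal schedule applies one orthogonal map to all items at every step. For every $d$, Algorithm 1 has expected welfare at least*

$$\Big(1-\frac1{2\sqrt d}\Big)\Big(1+\sqrt{8\ln(20\mu)/d}\Big)^{-2}\,\mathrm{SDP}.$$

PROOF. Given a schedule, average the expected Gram matrix of $(\mathbf e,\mathbf p(t),\mathbf g(t),\mathbf v(t))$ over $t<T$. The two sides of the equality constraint differ by boundary terms of size $O(1/T)$. Every limit point is thus feasible, and $\mathrm{OPT}\le\mathrm{SDP}$.

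Conversely, $(R^t\mathbf p,R^t\mathbf g,R^t\mathbf v)_{t\in\mathbb Z}$ is a bounded solution of the stable recursion above. Hence $\mathbf p_i=\sum_{k,j}H_k(i,j)R^{-k}\mathbf v_j$, and $\mathrm{SDP}=A_1+A_2$, where

$$A_1=\sum_i\langle\mathbf c_i,\mathbf v_i\rangle,\qquad A_2=\sum_{k,i,j}H_k(i,j)\langle\mathbf v_i,R^{-k}\mathbf v_j\rangle.$$

If $d\ge\operatorname{rank}(C)+3n$, embed the $3n$ vectors isometrically in $\mathbb R^d$ while fixing the $\mathbf c_i$. Then choose $R$ on $\mathbb R^d$, requiring it to fix only the $\mathbf c_i$. The schedule $R^t\mathbf v_i$ earns $A_1+A_2$.

For general $d$, note that negating all variables preserves feasibility, so $A_1\ge0$. Put $\mathbf x_i(t)=\bar{\mathbf v}_i+ZR^t\mathbf v_i^\perp$. Then

$$\mathbb E\mathbf x_i(t)=\bar{\mathbf v}_i,\qquad \mathbb E\langle\mathbf x_i(t),\mathbf x_j(t-k)\rangle=\langle\mathbf v_i,R^{-k}\mathbf v_j\rangle.$$

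Without the projection, the schedule $\theta\mathbf x$ would earn $\theta A_1+\theta^2A_2\ge\theta^2\,\mathrm{SDP}$.

The norm $\|\mathbf x_i(t)\|$ has second moment at most 1, and is a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration [2] gives $\Pr[\|\mathbf x_i(t)\|\ge1+y]\le e^{-dy^2/2}$ for $y\ge0$. Thus

$$\mathbb E\big(\|\mathbf x_i(t)\|-1-\eta\big)_+^2\le\int_0^\infty2y\,e^{-d(\eta+y)^2/2}\,dy\le\varepsilon^2,\qquad \varepsilon=\frac{\sqrt{2/d}}{400\mu^2}.$$

So the projection moves each item by at most $\theta\varepsilon$ in root mean square. By Cauchy–Schwarz, it costs at most $\theta\varepsilon(c+2M)$. By (4) and Theorem 1,

$$c+2M\le\mathrm{OPT}+3M\le12\mu\,\mathrm{SDP}.$$

Finally, $12\mu\varepsilon(1+\eta)\le1/(2\sqrt d)$ for all $\mu,d\ge1$. ∎

For fixed $\tau$ and $\beta$, Algorithm 1 is thus asymptotically optimal on all networks once $d/\log\log n\to\infty$.

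### 5.2 Hardness

We use the following result of Khot and O'Donnell [8]. Under the Unique Games Conjecture, for every small $\epsilon>0$, it is NP-hard to distinguish weighted graphs with a cut of relative weight at least $\frac12+\epsilon$ from those whose cuts all have relative weight at most $\frac12+O(\epsilon/\log(1/\epsilon))$. A proof of the conjecture has been announced [16]. We keep it as a hypothesis.

**THEOREM 4.** *Assume the Unique Games Conjecture. There is an absolute constant $c_1>0$ such that, for every fixed rational $\beta\in(0,1)$, every fixed $d$ and every sufficiently large integer $\tau$, approximating $\mathrm{OPT}$ within a factor $c_1(\log\tau)/d$ is NP-hard. This holds for instances with $C=0$, no attraction, and $\mu=O(\tau^2)$.*

PROOF. Let $J$ be the weighted adjacency matrix of a graph on $m$ vertices, without loops or isolated vertices. Let $S$ be its diagonal degree matrix, and scale the weights so that the maximum degree is 1. Then $0\preceq S\pm J\preceq2S$. Put

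$$\Lambda_J=\max_{\mathbf x\in[-1,1]^m}(-\mathbf x^TJ\mathbf x).$$

The maximum is attained at a sign vector $\boldsymbol\sigma$. It equals $2\epsilon\operatorname{tr}S$ when the best cut has relative weight $\frac12+\epsilon$.

Let $\zeta=e^{2\pi\mathrm i/\tau}$ and define

$$\phi(z)=\tau^{-2}\sum_{k=1}^{\tau^2}z^k,\quad \phi_\pm(z)=\phi(z\zeta^{\mp1}),\quad f=\phi^2,\quad h=\tfrac12(\phi_+^2+\phi_-^2).$$

The coefficients satisfy $h_k=f_k\cos(2\pi k/\tau)$, so those of $f\pm h$ are nonnegative. Put $W_0=W(\zeta)$, $\theta=\operatorname{Re}W_0$ and $\eta=4\theta/|W_0|$. As $\tau\to\infty$, $W_0\to1/(1-2\pi\mathrm i)$. For large $\tau$ we thus have $\theta\ge1/50$ and $\eta\le1$.

Apply Lemma 1 with two classes per vertex, each copy of the vertex set having strengths $S$. The only nonzero block of $B$ leads from the first copy to the second, and equals $ES^{-1}$, where

$$E=\eta\,[f\,(S+J)+h\,(S-J)].$$

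Class sizes $\nu$ and $\nu\lceil m\beta^{-2\tau^2}\rceil$ are admissible. With $r=1$ and polynomially large $\nu$, the instance has polynomial size, and

$$\frac{\mathrm{OPT}}{(1-\beta)\nu}=\mathrm{Val}(F)+O\Big(\frac{\operatorname{tr}S}\tau\Big),\qquad F=-W\begin{pmatrix}S&0\\E&S\end{pmatrix}.$$

Influence travels at most $4\tau^2$ hops, so $\mu=O(\tau^2)$. We claim that

$$\theta\Lambda_J\le\mathrm{Val}(F)\le8d\theta\Lambda_J+18\operatorname{tr}(S)/\tau.\tag{8}$$

The theorem follows from (8) by taking $\epsilon=\tau^{-1/2}$.

For the lower bound, note that $E(\zeta)=\frac\eta2(S-J)$. Put $\mathbf y=(\boldsymbol\sigma,-\boldsymbol\sigma W_0/|W_0|)$ and use the schedule $\operatorname{Re}(\mathbf y\zeta^{-t})$ along one coordinate. It earns $\frac12\operatorname{Re}\mathbf y^*F(\zeta)\mathbf y=\theta\Lambda_J$.

For the upper bound, put $\psi=|\phi_+|^2+|\phi_-|^2$. By Cauchy–Schwarz for the forms $S\pm J$, every $\mathbf y=(\mathbf x,\mathbf x')$ satisfies $\operatorname{Re}\mathbf y^*F\mathbf y\le\Psi(\mathbf x)+\Psi(\mathbf x')$, where

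$$\Psi(\mathbf x)=(|\phi|^2-\operatorname{Re}W)\,\mathbf x^*S\mathbf x+\tfrac\eta4|W|\psi\;\mathbf x^*(S-J)\mathbf x.$$

On the unit disk, $W$ is $\tau$-Lipschitz and $|\phi(z)||z-1|\le2/\tau^2$. Hence each of

$$|\phi|^2|W-1|,\qquad|\phi_+|^2|W-W_0|,\qquad|\phi_-|^2|W-\overline{W_0}|$$

is at most $2/\tau$. On the unit circle we also have $|\phi|^2+\psi\le1$, because the rotations of $|\phi|^2$ by all $\tau^2$-th roots of unity sum to 1. Using $\operatorname{Re}W+1/\tau\ge0$, we obtain

$$\operatorname{Re}W+\tfrac1\tau\ge(\operatorname{Re}W+\tfrac1\tau)(|\phi|^2+\psi)\ge|\phi|^2+\theta\psi-\tfrac6\tau,\qquad \tfrac\eta4|W|\psi\le\theta\psi+\tfrac1\tau.$$

Therefore $\Psi(\mathbf x)\le-\theta\psi\,\mathbf x^*J\mathbf x+\frac9\tau\mathbf x^*S\mathbf x$.

Insert this into (3). For each copy, each of the $d$ coordinates and each sign, the filtered sequence $\phi_\pm\mathbf x$ has entries of modulus at most 1 and length at most $T+\tau^2$. Its real and imaginary parts each contribute at most $\Lambda_J$ per step to the form $-J$. Summing these contributions gives (8). ∎

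## 6. SPECIAL CASES

**Attraction Dominance and Inertia.** Let $\mathrm{SDP}_0$ be the value of the standard SDP relaxation of the stationary problem [10, Eq. (13)]. Timing can beat it only through aversive users, and by a bounded amount if those users tend to keep their own profiles.

**THEOREM 5.** *If $P_{ii}>0$ for every aversive user, then*

$$\mathrm{OPT}\le\mathrm{SDP}_0+\tau^2\sum_{i:\,s_i<0}\frac{|s_i|}{\beta P_{ii}}.$$

In particular, if nobody is aversive and the rank test of [10] succeeds, the resulting strategy is optimal among all schedules.

PROOF. Fix $\epsilon>0$. By SDP duality, there is a positive diagonal matrix $\Lambda\succ(Q+Q^T)/2$ with

$$\operatorname{tr}\Lambda+\max_{V\in\mathbb R^{n\times d}}\big[G(V)-\langle V,\Lambda V\rangle\big]\le\mathrm{SDP}_0+\epsilon.\tag{9}$$

Raise $\lambda_i$ by $\tau^2|s_i|/(\beta P_{ii})$ for each aversive user. The left side of (9) grows by at most the sum in the theorem.

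It suffices to show that $\operatorname{Re}\mathbf v^*H(z)\mathbf v\le\mathbf v^*\Lambda\mathbf v$ on the unit circle. Indeed, add the nonnegative quantity $\operatorname{tr}\Lambda-\langle V(t),\Lambda V(t)\rangle$ to the welfare at each step, and expand around the maximizer in (9) for the new $\Lambda$. The linear terms vanish in the time average, and the quadratic term is nonpositive by (3).

For $0\le y\le1$, put $A_y=I-\beta P-\frac y2D\Lambda^{-1}$. Suppose $A_y\mathbf u=0$ with $y>0$. Then $\mathbf v=\frac y2\Lambda^{-1}\mathbf u$ satisfies $\mathbf v^TQ\mathbf v=\frac2y\mathbf v^T\Lambda\mathbf v$, which forces $\mathbf u=0$. So the $A_y$ form a path of nonsingular matrices with nonpositive off-diagonal entries, starting at a nonsingular M-matrix. Their least real eigenvalue stays positive, and therefore $A_1^{-1}\ge0$.

Now let $\mathbf u=H(z)\mathbf v$ and $\mathbf f=\mathbf v-\frac12\Lambda^{-1}\mathbf u$. The desired inequality reads $\frac14\mathbf u^*\Lambda^{-1}\mathbf u\le\mathbf f^*\Lambda\mathbf f$. We have

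$$\Big(1-\beta P_{ii}z-\frac{s_iW}{2\lambda_i}\Big)u_i=\beta z\sum_{j\ne i}P_{ij}u_j+s_iWf_i.$$

The real part of the bracket is smallest at $z=1$. For $s_i\ge0$ this is immediate. For $s_i<0$ it follows from $1-\operatorname{Re}W\le\kappa\sum_kk^2w_k\le2\tau^2\kappa$ and the choice of $\lambda_i$. Hence $A_1|\mathbf u|\le D\mathbf f'$, where $f_i'=\operatorname{sgn}(s_i)|f_i|$, and so $|\mathbf u|\le\mathbf u':=A_1^{-1}D\mathbf f'$.

The real vector $\mathbf v'=\mathbf f'+\frac12\Lambda^{-1}\mathbf u'$ satisfies $Q\mathbf v'=\mathbf u'$. The inequality $\mathbf v'^TQ\mathbf v'\le\mathbf v'^T\Lambda\mathbf v'$ then gives $\frac14\mathbf u'^T\Lambda^{-1}\mathbf u'\le\mathbf f'^T\Lambda\mathbf f'$, which implies the claim. ∎

**Uniform Aversion.** When all users are equally aversive, the price depends on how well memory matches the social time scale $\tau_\beta=1/(1-\beta)$.

**THEOREM 6.** *Let $d\ge2$, $C=0$ and $s_i=s<0$ for all $i$. Put $F=(1-\beta)W/(1-\beta z)$ and $\xi=\max(\tau/\tau_\beta,\tau_\beta/\tau)$. The supremum of the price of aversion over all networks is $1/\max_{|z|=1}(-\operatorname{Re}F)$, and it lies in $[\xi/2,17\xi]$.*

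PROOF. Here $\mathrm{OPT}^+=M=n|s|\tau_\beta$. Identify a plane with $\mathbb C$ and show everybody $z^{-t}$. Since $P\mathbf 1=\mathbf 1$, this earns $-M\operatorname{Re}F(z)$ on every network. For $P=I$, the best such schedule is optimal by (3). This proves the formula.

We have $1/F=1-a\kappa-\mathrm ib\sin\omega$, where $a=(1+\rho\beta)\tau\tau_\beta$ and $b=\tau+\tau_\beta-1$. At $\kappa=2/a$,

$$-\operatorname{Re}F\ge\frac1{1+4b^2/a}\ge\frac1{17\xi}.$$

For $\kappa\le1$ we have $\sin^2\omega\ge\kappa$, so $-\operatorname{Re}F\le a/b^2\le2/\xi$. For $\kappa\ge1$ we have $|1/F|\ge\max(1,a-1)\ge a/2\ge\xi/2$. ∎

**Equal Weights.** The synthetic learning experiments of [10] weigh all past items equally, so that $g(t)=\frac1t\sum_{t'<t}V(t')$. Call an instance *reciprocal* if $P_{ij}s_j=P_{ji}s_i$ for all $i,j$. This is equivalent to symmetry of $Q$.

**THEOREM 7.** *Assume equal weights.*

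*(a) In a reciprocal instance, some stationary strategy is optimal among all schedules.*

*(b) If $d\ge2$, $C=0$ and all users are aversive, then the price of aversion is finite if and only if the instance is not reciprocal.*

PROOF. Since $g(t+1)-g(t)=(V(t)-g(t))/(t+1)$, equation (1) gives $U(t)=C+Qg(t)+o(1)$.

(a) Put $f(t)=\langle V(t),C+Qg(t)\rangle$ and $\Phi(X)=\langle X,C+\frac12QX\rangle$. By symmetry of $Q$,

$$\frac{f(t)}{t+1}=\frac{G(g(t))}{t+1}+\Phi(g(t+1))-\Phi(g(t))+O(t^{-2}).$$

Hence $\sum_{t<T}\mathbb Ef(t)/(t+1)\le G^*\ln T+O(1)$, where $G^*$ is the stationary optimum. If the averages of $\mathbb Ef$ eventually exceeded some $a>G^*$, summation by parts would make this sum at least $a\ln T-O(1)$, a contradiction.

(b) A constant common item shows that $\mathrm{OPT}^+>0$. If the instance is reciprocal, $|D|^{-1/2}Q|D|^{-1/2}$ is symmetric and similar to $-K$, whose eigenvalues have negative real parts. So $Q\prec0$, and $\mathrm{OPT}=0$ by (a).

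Otherwise, pick $i,j$ with $Q_{ij}>Q_{ji}$. For $t\ge1$, in a plane identified with $\mathbb C$, show $t^{\mathrm i\omega}$ to user $i$, $\mathrm i\,t^{\mathrm i\omega}$ to user $j$, and zero to the rest. Then $g(t)=V(t)/(1+\mathrm i\omega)+o(1)$, and the welfare converges to

$$\frac{Q_{ii}+Q_{jj}+\omega(Q_{ij}-Q_{ji})}{1+\omega^2}.$$

This is positive for large $\omega$. ∎

For example, take uniform aversion in (b), on a connected undirected graph with $P_{ij}=1/\deg(i)$ along edges. Positive welfare can then be sustained exactly when the graph is not regular.

## 7. CONCLUSIONS

Under geometric memory, timing recovers the welfare of attraction up to a factor proportional to the mean age of influence. In the worst case this factor is $\Theta(\tau+\log_{1/\beta}n)$, and observing past profiles does not improve it. The same bound makes the best schedule approximable within a factor logarithmic in that age.

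Theorem 4 shows that the dependence of the approximation ratio on $\tau$ is necessary, under the Unique Games Conjecture. We do not know whether the $\log\log n$ term is needed when $\tau$ is fixed. Our schedules also rely on opposite items being available, and the price of aversion for catalogs without that symmetry remains open.

## 8. REFERENCES

[1] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor. Quadratic forms on graphs. *Invent. Math.*, 163, 2006.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *FOCS*, 2004.

[4] S. Choi, Y. Sattar, Y. Jedra, M. Fazel, and S. Dean. Explore-then-commit for nonstationary linear bandits with latent dynamics. arXiv:2510.16208, 2025.

[5] G. Clerici, P. Laforgue, and N. Cesa-Bianchi. Linear bandits with memory. *TMLR*, 2024.

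[6] A. Das Sarma, S. Gollapudi, R. Panigrahy, and L. Zhang. Understanding cyclic trends in social choices. In *WSDM*, 2012.

[7] M. Fruchart, R. Hanai, P. B. Littlewood, and V. Vitelli. Non-reciprocal phase transitions. *Nature*, 592, 2021.

[8] S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 5, 2009.

[9] L. Leqi, F. Kılınç-Karzan, Z. C. Lipton, and A. L. Montgomery. Rebounding bandits for modeling satiation effects. In *NeurIPS*, 2021.

[10] W. Lu, S. Ioannidis, S. Bhagat, and L. V. S. Lakshmanan. Optimal recommendations under attraction, aversion, and social influence. In *KDD*, 2014.

[11] S. Maniu, S. Ioannidis, and B. Cautis. Bandits under the influence (extended version). arXiv:2009.10135, 2020.

[12] S. Mariano and P. Frasca. Optimal control synthesis of closed-loop recommendation systems over social networks. arXiv:2603.10275, 2026.

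[13] A. Megretski. Relaxations of quadratic programs in operator theory and system analysis. In *Systems, Approximation, Singular Integral Operators, and Related Topics*. Birkhäuser, 2001.

[14] A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 3, 1993.

[15] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86, 1999.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[17] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.*, 28, 1996.

[18] A. Rantzer. On the Kalman–Yakubovich–Popov lemma for positive systems. *IEEE Trans. Automat. Control*, 61, 2016.

[19] T. Tanaka and C. Langbort. The bounded real lemma for internally positive systems and H-infinity structured static state feedback. *IEEE Trans. Automat. Control*, 56, 2011.

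[20] R. Warlop, A. Lazaric, and J. Mary. Fighting boredom in recommender systems with linear reinforcement learning. In *NeurIPS*, 2018.
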